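# Partisanship and the Wisdom of Crowds under Confirmation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the model of Fernandes (2023), in which agents average beliefs over a network and read ambiguous public signals in the light of their current opinions. When bias is stronger than evidence, a like-minded society of any size may settle on the wrong side. I show that disagreement carrying no information can remove this risk. Suppose that agents have a common bias and that their initial leanings are independent draws from a symmetric log-concave law with standard deviation $\tau$. Let $\pi_{\max}$ be the largest social influence, $T$ the consensus time, and $1+\kappa$ the ratio of bias to evidence. There are three main results. (i) Along any sequence of strongly connected networks, the probability of the less-biased consensus tends to one if $\tau/T^{\kappa}\to\infty$ and $\tau^2\pi_{\max}T^{\kappa}\to0$. (ii) The exponent in the second condition is optimal: if it is lowered, some unweighted directed networks meet both conditions and asymptotically do no better than a coin toss. Hence vanishing influence no longer makes a crowd wise. (iii) If the effective size $n^*$ of the network diverges and $T=(n^*)^{o(1)}$, then with $\tau=(n^*)^{\lambda}$ the probability tends to one for $0<\lambda<1/2$ and to one half for $\lambda>1/2$.

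## 1. Introduction

Much of the evidence that reaches the public can be read in two ways. An inconclusive vaccine trial reassures those who trust the vaccine and alarms those who do not. People who read evidence in this way can be captured by a few misleading early reports, since every later ambiguity appears to confirm them. Talking to friends offers no protection if the friends saw the same reports and drew the same conclusion.

Can a society of such people reliably end up on the right side? Without confirmation bias there is a classic answer. Golub and Jackson (2010) show that a large society that averages independent estimates finds the truth exactly when the influence of its most influential member vanishes. In this study, I look for the corresponding criterion when agents interpret public evidence with a bias.

To do so, I use the model of Fernandes (2023). It has two possible consensuses, and the one on the same side as the true state is less biased than the other. Fernandes identifies the probability $p$ of the less-biased consensus as the quantity of interest and leaves its analysis open. His simulations, with at most four agents, suggest that some partisanship raises $p$, that much partisanship can lower it, and that the network matters.

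I give each agent an independent random leaning, equally likely to point left or right, drawn from a log-concave law such as the uniform or the normal. Its standard deviation $\tau$ measures partisanship. These leanings say nothing about the state. Nevertheless, when agents share the same intensity of bias, they drive $p$ to one on any sequence of strongly connected networks for which

$$T^{\kappa}\ll\tau\ll\big(\pi_{\max}T^{\kappa}\big)^{-1/2}.$$

Here $\pi_{\max}$ is the largest influence, $T$ is the time the network needs to halve disagreement, and $1+\kappa$ is the ratio of bias to evidence. While opposing camps coexist, their misreadings offset each other and the unambiguous evidence accumulates. The limiting opinion is still biased, but it is on the right side.

The factor $T^\kappa$ measures how far confirmation bias can multiply the influence of a small group before the network has mixed. The second main result shows that it cannot be replaced by a smaller power in the upper limit on $\tau$. I construct directed networks in which a group of vanishing influence converts everyone to the wrong side, at a rate arbitrarily close to the one that the first result allows.

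For networks that mix rapidly, the results give a phase diagram. The probability $p$ is below one without partisanship, tends to one over a wide intermediate range, and falls to one half when $\tau$ is polynomially larger than the square root of the effective population size. The intermediate phase survives heterogeneous biases and private signals.

Section 2 reviews the literature, Section 3 describes the model, and Section 4 states the main results. Section 5 applies them to rapidly mixing networks, and Section 6 concludes. Appendix A recalls facts about the priors, Appendix B contains auxiliary lemmas, and Appendix C contains the main proofs.

## 2. Literature review and contribution

Rabin and Schrag (1999) and Fryer, Harms and Jackson (2019) show that an individual who reads evidence in favor of a current belief can remain wrong forever. Fernandes (2023), the closest work, combines the interpretation rule of the latter with network updating in the tradition of DeGroot (1974) and Jadbabaie et al. (2012). The model, the two consensus values, and the suggestion that partisanship can help are his. His simulations place two opposing partisans among centrists, whereas here every agent has a random leaning. The contribution of this work is a bound on $p$ that holds on every network, together with the optimal exponent in its influence condition.

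Other network models place the distortion elsewhere. Biased agents reject incongruent signals in Sikder et al. (2020) and cut links in Gallo and Langtry (2020). In Rodríguez Farrés and Cerquides (2026), agents pool likelihoods that evolve independently of their beliefs. The idea that temporary disagreement can benefit a community is developed through simulations by Zollman (2010), and Shi et al. (2019) give evidence of the benefits of polarized teams.

The benchmark for wisdom is Golub and Jackson (2010), and the consensus time used here is a version of the one in Golub and Jackson (2012). Under linear averaging, influence determines whether society is right, and consensus time determines only how long this takes. Under confirmation bias both affect the outcome. Cerreia-Vioglio, Corrao and Lanzani (2024) use symmetry and concentration to obtain wisdom results for nonlinear rules that commute with adding a constant to all opinions. The rule studied here is discontinuous and lacks that invariance, which is why it can amplify influence.

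Two ingredients of the proofs have precedents. Obtaining concentration from small influences by averaging over a parameter is in the spirit of Russo (1982), and Mossel, Neeman and Tamuz (2014) apply related threshold arguments to majority dynamics. The Markov chain behind the counterexample is a variant of the random exchange process of Helland and Nilsen (1976).

## 3. The model

**Notation.** Vectors are columns and $\mathbf 1$ is the vector of ones. Inequalities and scalar functions act on vectors entry by entry. I set $\operatorname{sgn}(x)=1$ for $x\ge0$ and $\operatorname{sgn}(x)=-1$ otherwise. Along a sequence of networks, the parameters $\theta,\mu,\gamma,b$ below stay fixed.

### 3.1. Network structure

There are $n\ge2$ agents in a strongly connected directed graph. Let $\hat g$ be its adjacency matrix with each row normalized to sum to one, so that $\hat g_{ij}>0$ when $i$ listens to $j$. For a self-reliance parameter $b\in(0,1)$, put $W=b\mathbb I+(1-b)\hat g$.

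The *influence* vector $\pi$ is the stochastic vector with $\pi^\top W=\pi^\top$. Write

$$\Pi=\mathbf 1\pi^\top,\qquad \pi_{\max}=\max_i\pi_i,\qquad H=\sum_i\pi_i^2,\qquad n^*=1/H .$$

The *effective size* $n^*$ equals $n$ when all agents are equally influential. Norms are weighted by influence: $\|z\|_1=\sum_i\pi_i|z_i|$ and $\|z\|_2^2=\sum_i\pi_iz_i^2$. Multiplication by $W$ increases neither norm.

**Definition 1 (consensus time).** The consensus time $T$ is the least $t\ge1$ such that $\|(W^t-\Pi)z\|_2\le\frac12\|z\|_2$ for all $z\in\mathbb R^n$.

### 3.2. Signals, initial beliefs and opinions

The state is $\theta\in(\frac12,1)$. At each date $t\ge1$ an independent public signal $s_t$ arrives. It is ambiguous with probability $\mu\in(0,1)$, equals $1$ with probability $(1-\mu)\theta$, and equals $0$ otherwise.

Agent $i$ holds a Beta belief with parameters $(\alpha_{i,t},\beta_{i,t})$. Her *opinion* is $y_{i,t}=\alpha_{i,t}/(\alpha_{i,t}+\beta_{i,t})$, and her *leaning* is $x_{i,t}=(\alpha_{i,t}-\beta_{i,t})/b$. Initially the smaller of her two parameters equals one, and

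$$x_{i,0}=\eta+\tau Z_i .$$

The $Z_i$ are i.i.d., independent of everything else, and have an even log-concave density with variance one. The parameter $\tau$ is the degree of *partisanship*, and $\eta\ge0$ is a common *tilt* toward the truth. The main case is that of *balanced* priors, $\eta=0$. When $\tau>0$, ties have probability zero, so states below $\frac12$ are covered by symmetry.

### 3.3. Interpretation of ambiguous signals

All agents have the same confirmation bias $\gamma\in(\frac12,1]$, except in Proposition 4. Let $u_t$ be independent uniform draws on $[0,1]$. Agent $i$ reads an ambiguous signal as $1$ if $u_t\le\psi_{i,t}$ and as $0$ otherwise, where $\psi_{i,t}=\gamma$ if $y_{i,t-1}\ge\frac12$ and $\psi_{i,t}=1-\gamma$ if not. Other signals are read as they are.

### 3.4. Belief evolution

Let $s^{(1)}_t\in\{0,1\}^n$ be the vector of readings. Beliefs follow

$$\alpha_{t+1}=W\alpha_t+b\,s^{(1)}_{t+1},\qquad \beta_{t+1}=W\beta_t+b\,(\mathbf 1-s^{(1)}_{t+1}).$$

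If $s_t$ is ambiguous and $1-\gamma<u_t\le\gamma$, each agent follows her own leaning. In that case set $(e_t,\chi_t)=(0,1)$. Otherwise all agents read the same value, and I set $\chi_t=0$, with $e_t=1$ for a reading of $1$ and $e_t=-1$ for a reading of $0$. Then

$$x_{t+1}=Wx_t+e_{t+1}\mathbf 1+\chi_{t+1}\operatorname{sgn}(x_t).\tag{1}$$

The pairs $(e_t,\chi_t)$ are i.i.d., and their means are the strengths of evidence and of bias:

$$\Delta=\mathbb E e_t=(1-\mu)(2\theta-1),\qquad c=\mathbb E\chi_t=\mu(2\gamma-1).$$

I assume $c>\Delta$, so that a wrong consensus can sustain itself, and define

$$\kappa=\frac c\Delta-1>0 .$$

The two consensus values are $y_r=(1-\mu)\theta+\mu\gamma>\frac12$ and $y_l=(1-\mu)\theta+\mu(1-\gamma)<\frac12$. The first is closer to $\theta$.

**Definition 2 (wisdom).** Let $p$ be the probability, over priors and signals, that all opinions converge to $y_r$. A sequence of societies is *wise* if $p\to1$.

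## 4. Theoretical results

### 4.1. Like-minded society

If $\tau=\eta=0$, all leanings coincide at every date, and society behaves as one individual whatever the network.

**Example 1.** The common leaning is a walk on the integers that starts at $0$. By the gambler's ruin formula, it ever passes from $0$ to $-1$ with probability $h_+=(1-c-\Delta)/(1+c+\Delta)$, and from $-1$ to $0$ with probability $h_-=(1-c+\Delta)/(1+c-\Delta)$. Hence

$$p=\frac{1-h_+}{1-h_+h_-}<1 .$$

Fernandes simulates $\mu=0.6$, $\gamma=1$ and $\theta\in\{0.2,0.8\}$, for which $\kappa=3/2$. At $\theta=0.8$ the formula gives $0.952$. At $\theta=0.2$ ties are broken against the truth, which multiplies this by $h_-$ and gives $0.448$. The average, $0.700$, agrees with his simulated value of $0.702$.

### 4.2. Partisan society

The first main result bounds the probability of error on every network. Put

$$\Lambda=\min\{\pi_{\max}T^{\kappa},\ HT^{2\kappa}\}.$$

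**Proposition 1 (wisdom criterion).** *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,\theta,\mu,\gamma,b$, such that the following hold for every strongly connected network and every $\tau>0$.*

*(i) If $\eta=0$, then*
$$1-p\le\varepsilon+C\Big(\frac{T^\kappa}{\tau}+\tau^2\Lambda\Big).$$

*(ii) If $\eta\ge C$, then $1-p\le\varepsilon+C\tau^2\Lambda$.*

*In particular, a sequence of societies with $\tau^2\pi_{\max}T^\kappa\to0$ is wise if either $\eta=0$ and $\tau/T^\kappa\to\infty$, or $\eta\to\infty$.*

The two terms in (i) correspond to two dangers. The first is that a misleading start to the public signals breaks the balance between the camps. Enough partisanship prevents this, and by (ii) so does a tilt toward the truth. The second danger is that a chance imbalance in the priors is amplified until it takes over.

The proof rests on a comparison. Let $\phi(z)=\max\{-1,\min\{1,z\}\}$. For every $\rho>0$,

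$$x\ge z+\rho\quad\Longrightarrow\quad\operatorname{sgn}(x)\ge\phi(z/\rho).\tag{2}$$

Take $\rho$ to be the accumulated evidence, about $\Delta t$. Net of this evidence, society leans at least as far toward the truth as a fictitious society that receives no evidence and interprets with the continuous rule $\phi(z/\rho)$. The fictitious society is symmetric, so its average leaning has mean zero. Its sensitivity to the priors grows at most like $t^{c/\Delta}$, while the evidence grows like $t$. The ratio is $t^\kappa$.

### 4.3. The optimal exponent

The second main result shows that actual networks come arbitrarily close to this rate of amplification.

**Proposition 2 (optimal exponent).** *Fix any $\theta,\mu,\gamma,b$ as in Section 3 and any $\kappa'\in(0,\kappa)$. There is a sequence of strongly connected, unweighted, directed networks, with degrees of partisanship $\tau$, such that*

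$$\frac{\tau}{T^\kappa}\to\infty,\qquad \tau^2\pi_{\max}T^{\kappa'}\to0,\qquad \tau^2HT^{2\kappa'}\to0,$$

*and yet $\limsup p\le\frac12$. This holds for $\eta=0$ and also when $\eta\to\infty$ slowly enough.*

Thus the exponent can be lowered in neither term of $\Lambda$, in either part of Proposition 1. In these networks $\pi_{\max}\to0$, so the condition of Golub and Jackson holds. Since $\kappa$ is unbounded as evidence weakens, no fixed power of $T$ works for all parameters.

An informal calculation explains the construction. Suppose that a mistaken group has influence $w(t)$, and that everyone else is split evenly between the two sides. Outsiders then lean toward the truth by $\Delta t$ on average. To stay mistaken, the group needs a total distortion of $\Delta t\,w$. Its misreadings produce distortion at rate $cw$. If none is wasted, $(\Delta t\,w)'=cw$, so $w$ grows like $t^\kappa$.

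The networks consist of a small core and many levels of followers. Most attention goes to the preceding level, along separate lanes that keep outsiders divided until the group reaches them. A little attention goes to distant outer levels, and this is what makes the influence of the core small.

### 4.4. Too little and too much partisanship

**Proposition 3 (failure at both extremes).** *Consider a sequence of societies with $\eta=0$.*

*(i) If $\tau$ and $T$ are bounded, then $\limsup p<1$.*

*(ii) If $n^*\to\infty$ and $\tau/(T\sqrt{n^*}\log n^*)\to\infty$, then $p\to\frac12$.*

In (ii), the chance imbalance of the priors, of order $\tau/\sqrt{n^*}$, exceeds all the evidence that arrives before the camps merge.

## 5. Consensus type in rapidly mixing networks

Call a sequence of networks *rapidly mixing* if $n^*\to\infty$ and $T=(n^*)^{o(1)}$. By Cheeger's inequality, this includes all undirected networks with $n^*\to\infty$ whose conductance is at least an inverse power of $\log n^*$.

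**Corollary 1 (phase diagram).** *In a rapidly mixing sequence with $\eta=0$ and $\tau=(n^*)^\lambda$, we have $p\to1$ if $0<\lambda<\frac12$, and $p\to\frac12$ if $\lambda>\frac12$.*

The boundary depends on neither the strength of the bias nor the level of ambiguity. More can be said when $T$ is bounded, as in complete networks and expanders.

**Corollary 2 (bounded consensus time).** *Let $T$ be bounded, $n^*\to\infty$ and $\eta=0$. Then $\limsup p<1$ if $\tau$ is bounded, $p\to1$ if $1\ll\tau\ll\sqrt{n^*}$, and $p\to\frac12$ if $\tau\gg\sqrt{n^*}\log n^*$.*

This establishes, for large societies with independent leanings, the rise and fall that Fernandes observed in several small networks. Here the fall also occurs in regular networks, where his simulations show none. The reason for the difference is that his two partisans cancel exactly in a regular network, while independent leanings cancel only on average.

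The wise phase requires neither a common bias nor a common signal. Let each agent have her own $\gamma_i\in[\frac12,1]$ and her own pair $(s_{i,t},u_{i,t})$, distributed as in Section 3. Suppose that the profiles of pairs are i.i.d. over time and independent of the priors. Dependence across agents is arbitrary, so signals may be public, private, or shared within groups.

**Proposition 4 (robustness).** *In this extended model, consider a rapidly mixing sequence with $\eta=0$ and $\tau=(n^*)^\lambda$, where $0<\lambda<\frac12$. With probability tending to one, all opinions converge to $(1-\mu)\theta+\mu\sum_i\pi_i\gamma_i$.*

## 6. Conclusions

Under confirmation bias, initial agreement makes errors common to everyone. Independent symmetric leanings of suitable size make them cancel, provided that influence is sufficiently dispersed. The criterion resembles that of Golub and Jackson, with influence multiplied by $T^\kappa$, and this exponent is optimal over all networks. Faster mixing therefore protects a partisan society as well as speeding up its agreement.

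Two questions remain open. I have not shown that the requirement $\tau/T^\kappa\to\infty$ for balanced priors is optimal when $T$ diverges. Also, the networks in Proposition 2 are directed, and a smaller exponent may suffice for undirected ones.

## References

Bobkov, S. G. (1999): "Isoperimetric and analytic inequalities for log-concave probability measures," *Annals of Probability*, 27, 1903–1921.

Cerreia-Vioglio, S., R. Corrao, and G. Lanzani (2024): "Dynamic opinion aggregation: Long-run stability and disagreement," *Review of Economic Studies*, 91, 1406–1447.

DeGroot, M. H. (1974): "Reaching a consensus," *Journal of the American Statistical Association*, 69, 118–121.

Fernandes, M. R. (2023): "Confirmation bias in social networks," *Mathematical Social Sciences*, 123, 59–76. arXiv:2207.12594.

Fryer, R. G., P. Harms, and M. O. Jackson (2019): "Updating beliefs when evidence is open to interpretation: Implications for bias and polarization," *Journal of the European Economic Association*, 17, 1470–1501.

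Gallo, E. and A. Langtry (2020): "Social networks, confirmation bias and shock elections," arXiv:2011.00520.

Golub, B. and M. O. Jackson (2010): "Naive learning in social networks and the wisdom of crowds," *American Economic Journal: Microeconomics*, 2, 112–149.

Golub, B. and M. O. Jackson (2012): "How homophily affects the speed of learning and best-response dynamics," *Quarterly Journal of Economics*, 127, 1287–1338.

Helland, I. S. and T. S. Nilsen (1976): "On a general random exchange model," *Journal of Applied Probability*, 13, 781–790.

Jadbabaie, A., P. Molavi, A. Sandroni, and A. Tahbaz-Salehi (2012): "Non-Bayesian social learning," *Games and Economic Behavior*, 76, 210–225.

Lovász, L. and S. Vempala (2007): "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 30, 307–358.

Mossel, E., J. Neeman, and O. Tamuz (2014): "Majority dynamics and aggregation of information in social networks," *Autonomous Agents and Multi-Agent Systems*, 28, 408–429.

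Rabin, M. and J. L. Schrag (1999): "First impressions matter: A model of confirmatory bias," *Quarterly Journal of Economics*, 114, 37–82.

Rodríguez Farrés, P. and J. Cerquides (2026): "Contagious misinterpretations: Social learning with shared interpretations," arXiv:2610.20381.

Russo, L. (1982): "An approximate zero-one law," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61, 129–139.

Shi, F., M. Teplitskiy, E. Duede, and J. A. Evans (2019): "The wisdom of polarized crowds," *Nature Human Behaviour*, 3, 329–336.

Sikder, O., R. E. Smith, P. Vivo, and G. Livan (2020): "A minimalistic model of bias, polarization and misinformation in social networks," *Scientific Reports*, 10.

Zollman, K. J. S. (2010): "The epistemic benefit of transient diversity," *Erkenntnis*, 72, 17–35.

## Appendix A. Log-concave priors

A nonzero linear combination $V$ of the $Z_i$ has an even log-concave density. If its standard deviation is $\sigma$, then for all $s>0$

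$$\mathbb P(|V|\le s\sigma)\le2s,\qquad \mathbb P(|V|>s\sigma)\le e^{1-s}\tag{3}$$

(Lovász and Vempala, 2007, Section 5).

Bobkov (1999) shows that a log-concave law on the line with variance one satisfies the Poincaré inequality with constant $12$. This inequality passes to product measures. Hence, for Lipschitz $f:\mathbb R^n\to\mathbb R$,

$$\operatorname{Var}f(Z)\le12\,\mathbb E\sum_j\big(\partial_jf(Z)\big)^2.\tag{4}$$

If $f$ is odd, then $\mathbb Ef(Z)=0$, so (4) bounds $\mathbb Ef(Z)^2$.

## Appendix B. Auxiliary definitions and lemmas

Write $m_t=\pi^\top x_t$, $S_t=\sum_{s\le t}e_s$ and $A_t=\sum_{s\le t}\chi_s$. The vector $\xi_{t+1}=x_{t+1}-Wx_t$ has entries $\pm1$, so $|x_{i,t}-(W^tx_0)_i|\le t$. The letters $C$ and $c_1$ denote positive constants that do not depend on the network and may change from line to line.

In the extended model of Proposition 4, equation (1) holds with agent-specific $e_{i,t}$ and $\chi_{i,t}$, and $\mathbb Ee_{i,t}=\Delta$. There I put $S_t=\sum_{s\le t}\sum_i\pi_ie_{i,s}$. Lemmas 1 and 2 cover both models.

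**Lemma 1 (disagreement).** *Let $\hat x_t=(W^t-\Pi)x_0$. Then $x_t=m_t\mathbf 1+\hat x_t+w_t$, where*

$$\|\hat x_t\|_2\le2^{-\lfloor t/T\rfloor}\|x_0\|_2,\qquad\|w_t\|_2\le2T.$$

*Almost surely, $m_t\to+\infty$ implies that all opinions converge to $y_r$, and $m_t\to-\infty$ implies that they converge to $y_l$. In the extended model, $\gamma$ is replaced by $\sum_i\pi_i\gamma_i$ in these limits.*

*Proof.* The matrix $W^k-\Pi=W^k(\mathbb I-\Pi)$ has operator norm at most one for $\|\cdot\|_2$. These norms are submultiplicative in $k$, so they are at most $2^{-\lfloor k/T\rfloor}$. Both bounds follow, since $w_t=\sum_{s\le t}(W^{t-s}-\Pi)\xi_s$.

On a fixed network, $x_t-m_t\mathbf 1$ is therefore bounded in $t$. If $m_t\to\pm\infty$, all leanings eventually have that sign, and the strong law gives $x_{i,t}/t\to\Delta\pm c$. In the extended model, $c$ here is $\sum_i\pi_i\mu(2\gamma_i-1)$. As $\alpha_{i,t}+\beta_{i,t}=bt+O(1)$, opinions converge to $(1+\Delta\pm c)/2$, which are the stated values. ∎

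**Lemma 2 (lock-in).** *Fix a realization of the signals and draws, and a date $t_1\ge32T/\Delta^2$ such that $S_t\ge1+\frac34\Delta t$ for all $t\ge t_1$. Outside a set of priors of probability at most $C\tau^2H$, if*

$$m_t\ge S_t-1-\tfrac14\Delta t\tag{5}$$

*holds at $t=t_1$, then it holds at all later dates, and $m_t\to\infty$.*

*Proof.* Let $Y_t=\sum_i\pi_i\chi_{i,t+1}\,\phi\big(2\hat x_{i,t}/(\Delta t)\big)$. Since $\hat x_t=\tau(W^t-\Pi)Z$, this is an odd function of $Z$, and

$$|\partial Y_t/\partial Z_j|\le\frac{2\tau}{\Delta t}\sum_i\pi_i(W^t_{ij}+\pi_j)=\frac{4\tau\pi_j}{\Delta t}.$$

By (4), $\mathbb EY_t^2\le C\tau^2H/t^2$. Hence $Y_t\ge-\Delta/8$ for all $t\ge t_1$, except with probability $C\tau^2H$.

Suppose that this holds and that (5) is true at some $t\ge t_1$. Then $m_t\ge\Delta t/2$. Apply (2) with $\rho=\Delta t/2$ and $z=\hat x_{i,t}+w_{i,t}$. As $\phi$ is 1-Lipschitz and $\|w_t\|_1\le2T$,

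$$m_{t+1}-m_t\ \ge\ S_{t+1}-S_t+Y_t-\frac{4T}{\Delta t}\ \ge\ S_{t+1}-S_t-\frac\Delta4 .$$

So (5) holds at $t+1$. ∎

**Lemma 3 (self-confirmation).** *For every $\varepsilon>0$ there is $K$, independent of the network, with the following property. Fix a date $s$ and put $B=2^{-\lfloor s/T\rfloor}\|x_0\|_2+2T$. Given any history up to $s$ with $|m_s|\ge KB$, the probability that $m_t\to\operatorname{sgn}(m_s)\cdot\infty$ is at least $1-\varepsilon$.*

*Proof.* Fix $\omega\in(\Delta/c,1)$. For $t\ge s$, Lemma 1 gives $\|x_t-m_t\mathbf 1\|_2\le B$. While $|m_t|\ge KB/2$, the agents whose sign differs from that of $m_t$ thus have total influence at most $4/K^2$. For large $K$, the increments of $\operatorname{sgn}(m_s)m_t$ are then at least $\operatorname{sgn}(m_s)e_{t+1}+\omega\chi_{t+1}$.

These variables are i.i.d. with mean at least $\omega c-\Delta>0$. For large $K$, with probability at least $1-\varepsilon$, their partial sums stay above $-K\ge-KB/2$ and tend to infinity. ∎

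## Appendix C. Proofs of main propositions and corollaries

### Proof of Proposition 1

**Step 1: fixing the signals.** By Hoeffding's inequality, there is $K$ such that, with probability at least $1-\varepsilon$,

$$|S_t-\Delta t|+|A_t-ct|\le Kt^{3/4}\qquad\text{for all }t\ge1 .$$

Fix such a realization. All remaining probabilities concern the priors, and constants may depend on $K$. Choose $t_0\ge1$, depending only on $K$ and $\Delta$, such that $S_t\ge2+\frac34\Delta t$ for $t\ge t_0$. Put $t_1=\max\{t_0,\lceil32T/\Delta^2\rceil\}$, so that $t_1\le CT$.

By Lemmas 1 and 2, and since $H\le\Lambda$, it is enough to bound the probability that (5) fails at $t_1$. Steps 2 to 5 do this for $\eta=0$.

**Step 2: a symmetric comparison.** Let $\rho_t=1$ for $t<t_0$ and $\rho_t=S_t-1$ for $t\ge t_0$. Consider the recursion

$$z_{t+1}=Wz_t+\chi_{t+1}\phi(z_t/\rho_t).\tag{6}$$

Each step is odd and nondecreasing. It is Lipschitz with constant $1+\chi_{t+1}/\rho_t$, both for $\|\cdot\|_1$ and for the maximum norm. Let $\Phi$ be the map $z_0\mapsto z_{t_0}$, and let $\Psi$ be the map $z_{t_0}\mapsto\pi^\top z_{t_1}$.

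For $t\ge t_0$ we have $1/\rho_t=1/(\Delta t)+O(t^{-5/4})$. Summation by parts, using the bound on $A_t$, gives

$$\sum_{t_0\le t<t_1}\frac{\chi_{t+1}}{\rho_t}\le\frac c\Delta\log t_1+C .$$

Therefore

$$|\Psi(z)-\Psi(z')|\le Ct_1^{1+\kappa}\|z-z'\|_1 .\tag{7}$$

If $x_t\ge z_t+\rho_t\mathbf 1$ at some $t\ge t_0$, then (1), (2) and $\rho_{t+1}=\rho_t+e_{t+1}$ give the same inequality at $t+1$. Put $\bar x=x_{t_0}-S_{t_0}\mathbf 1$ and start (6) at date $t_0$ from $\bar x+\mathbf 1=x_{t_0}-\rho_{t_0}\mathbf 1$. This yields

$$m_{t_1}\ge S_{t_1}-1+\Psi(\bar x+\mathbf 1).\tag{8}$$

**Step 3: averaging over a common shift.** Define

$$f(z)=\phi\Big(\frac{4\Psi(z)}{\Delta t_1}\Big),\qquad F(z)=\frac12\int_{-1}^1f(z+h\mathbf 1)\,dh .$$

Both functions are odd and nondecreasing, and $-1\le F(z)\le f(z+\mathbf 1)$. By (8), if (5) fails at $t_1$, then $f(\bar x+\mathbf 1)=-1$, and so $F(\bar x)=-1$. From (7) and $|f|\le1$ we obtain

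$$|F(z)-F(z')|\le CT^\kappa\|z-z'\|_1,\qquad F(z+h\mathbf 1)-F(z)\le h\quad(h\ge0).\tag{9}$$

**Step 4: concentration.** The map $\Phi$ is odd, nondecreasing and $2^{t_0}$-Lipschitz in both norms. So $\tilde F=F\circ\Phi$ is odd, and (9) implies that almost everywhere

$$0\le\partial_j\tilde F\le CT^\kappa\pi_j,\qquad\sum_j\partial_j\tilde F\le2^{t_0}.$$

The first bound gives $\sum_j(\partial_j\tilde F)^2\le CHT^{2\kappa}$. The two together give $\sum_j(\partial_j\tilde F)^2\le C\pi_{\max}T^\kappa$. By (4),

$$\mathbb E\tilde F(x_0)^2\le C\tau^2\Lambda .\tag{10}$$

**Step 5: the first $t_0$ dates.** Run (6) from $z_0=x_0$. For $t<t_0$, both $x_{i,t}$ and $z_{i,t}$ lie within $t$ of $(W^tx_0)_i$. Hence $\operatorname{sgn}(x_{i,t})=\phi(z_{i,t})$ unless $|(W^tx_0)_i|\le t_0$. Since $W^t_{ii}\ge b^t$, the standard deviation of $(W^tx_0)_i$ is at least $\tau b^t$. By (3), the exception has probability at most $C/\tau$. Now

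$$\bar x-\Phi(x_0)=\sum_{t<t_0}\chi_{t+1}W^{t_0-1-t}\big(\operatorname{sgn}(x_t)-\phi(z_t)\big),$$

so $\mathbb E\|\bar x-\Phi(x_0)\|_1\le C/\tau$. By (9), $\mathbb E|F(\bar x)-\tilde F(x_0)|\le CT^\kappa/\tau$.

If $F(\bar x)=-1$, then either $|\tilde F(x_0)|\ge\frac12$ or $|F(\bar x)-\tilde F(x_0)|\ge\frac12$. By (10) and Markov's inequality, this has probability at most $C(\tau^2\Lambda+T^\kappa/\tau)$. Part (i) follows.

**Step 6: tilted priors.** Suppose that $\eta\ge t_0+2$. Use (6) from date $0$ with $\rho_t=t_0+1+S_t$, which is at least one at every date. Let $\Psi$ now be the map $z_0\mapsto\pi^\top z_{t_1}$, and define $f$ and $F$ as before. Bounds (7) and (9) still hold.

Since $x_0\ge(\tau Z+\mathbf 1)+\rho_0\mathbf 1$, the comparison gives $m_{t_1}\ge S_{t_1}-1+\Psi(\tau Z+\mathbf 1)$. So (5) can fail at $t_1$ only if $F(\tau Z)=-1$. As in Step 4, $\mathbb EF(\tau Z)^2\le C\tau^2\Lambda$, which proves (ii). The final assertion follows because $\varepsilon$ is arbitrary. ∎

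### Proof of Proposition 2

**Step 1: the networks.** Fix $\nu\in(\kappa',\kappa)$ and put $\delta=\min\{1,(\nu-\kappa')/4\}$ and $v=1-b$. The networks are indexed by a large integer $R$. Choose a prime $D$ between $R^{4\kappa+28}$ and $2R^{4\kappa+28}$. Set

$$M=\lceil D^{3/2}\rceil,\qquad\tau=\sqrt M\,R^\delta,$$

and allow any tilt $0\le\eta\le\log R$. Define

$$d_r=\Big\lfloor\frac{\nu D}{(r+\nu)^2}\Big\rfloor\quad(3\le r<R),\qquad d_R=\Big\lfloor\frac D{R\log R}\Big\rfloor,\qquad\bar d_r=\sum_{r<k\le R}d_k\quad(2\le r\le R).$$

For large $R$ we have $d_r\ge D/R^3$, $\bar d_r<D$, and $\bar d_r/D=\nu/r+O(r^{-2}+R^{-1})$. Consequently

$$c_1R^\nu\le\prod_{r=2}^R(1+\bar d_r/D)\le CR^\nu .\tag{11}$$

Level $0$, the *core*, has $M$ agents. Each level $r=1,\dots,R$ has $D^2$ agents $(r,l,h)$, with *lane* $l$ and *seat* $h$ in $\mathbb Z/D\mathbb Z$. The links are as follows.

- Each core agent listens to all of level $2$.
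- Each agent in level $1$ listens to the whole core.
- For $r\ge2$, agent $(r,l,h)$ listens to $(r-1,l,h')$ for every seat $h'$. She also listens to $(r',l+h+j,h)$ for $r<r'\le R$ and $1\le j\le d_{r'}$.

Every agent has a path to the core, and every core agent has a path to every agent. So the graph is strongly connected.

**Step 2: the associated walk.** Let $X_k$ be the Markov chain with transition matrix $W$, and let $L_k$ be its level. At each step it independently idles with probability $b$ and moves with probability $v$. A move from a level $r\ge2$ to a higher level is a *jump*. All other moves are *ordinary*, and an ordinary move from a level $r\ge2$ is a *descent*.

The process $L_k$ is itself a Markov chain. Given the past, each step is an ordinary move with probability at least $v/2$. For $1\le\ell<\ell'\le\infty$, it is a jump into the levels $(\ell,\ell']$ with probability at most

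$$v\nu\Big(\frac1\ell-\frac1{\ell'}\Big)+\frac\nu{\ell^2}+\frac1{R\log R}.\tag{12}$$

Now condition on the path of levels up to step $k$. Every move takes the uniform law on one level to the uniform law on the next. Two further facts hold.

(a) *If the path has entered or left the core, or contains a jump with an ordinary move somewhere before it and another somewhere after it, then $X_k$ is uniform on its level.*

The first case is clear. In the second, take the maximal run of consecutive jumps containing the given one, ignoring idle steps. Its length $j$ satisfies $1\le j<R<D$. Just before the run, the seat $h$ is uniform and independent of the lane. The run adds $jh$ and an independent amount to the lane. Since $D$ is prime, the lane becomes uniform. The following descent draws a new uniform seat.

(b) *If the path contains both a jump and an ordinary move, and $L_k\ge1$, then no agent has conditional probability above $R^3/D^2$.*

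If the path has visited the core, use (a). Otherwise some two consecutive moves are a descent and a jump, in either order. From a fixed agent they lead to $Dd_{r'}\ge D^2/R^3$ equally likely agents, where $r'$ is the target level of the jump. Later moves are doubly stochastic on lane-seat pairs and cannot increase the largest probability.

**Step 3: influence and consensus time.** The vector $\pi$ is uniform within each level. Let $\pi(r)$ be the mass of level $r$, and put $f_r=\pi(r)D/(D+\bar d_r)$ for $r\ge2$. Balancing the stationary flows between the levels up to $r$ and those above $r$ gives

$$f_2=\pi(0),\qquad f_{r+1}=\frac{\bar d_r}D\sum_{k=2}^rf_k\quad(2\le r<R).$$

Hence $1\ge\sum_kf_k=\pi(0)\prod_r(1+\bar d_r/D)$, and (11) gives $\pi(0)\le CR^{-\nu}$. Agents outside the core have influence at most $D^{-2}$, and $M/D^2\le2R^{-2\nu}$. Therefore

$$\tau^2\pi_{\max}\le CR^{2\delta-\nu},\qquad\tau^2H\le CR^{2\delta-2\nu}.$$

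From any agent, between one and three ordinary moves lead to a level in $[2,R-1]$. By (a), a jump to level $R$ followed by a descent then makes the walk uniform on level $R-1$. Padding with idle steps, every row of $W^5$ is at least $q=c_1/(R\log R)$ times this uniform law.

It follows that $W^{5k}-\Pi$ has operator norm at most $2(1-q)^k$ for the maximum norm. Its norm for $\|\cdot\|_1$ is at most $2$. By Cauchy–Schwarz, its squared norm for $\|\cdot\|_2$ is at most the product of the two. Thus $T\le CR\log R$. The three limits in the proposition now follow from the choices of $\delta$ and $D$.

**Step 4: an event of probability $\frac12-o(1)$.** Fix a small $\epsilon\in(0,\frac12)$, to be chosen in Step 6 independently of $R$. Put

$$v_\pm=(1\pm\epsilon)v,\qquad\underline t=\lceil(\log R)^2\rceil,\qquad\bar t=\lceil R/v_-\rceil .$$

Call a pair $(i,t)$ *inner* if the level of $i$ is at most $v_-t$. Let $Q_t=\tau W^tZ$, and let $\zeta$ be the average of $\tau Z_i$ over the core. Write $P_i$ and $E_i$ for the law and expectation of the walk started at $i$. Consider four events.

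- (E1) $\zeta\le-R^{\delta/2}$.
- (E2) $|S_t-\Delta t|+|A_t-ct|\le t^{3/4}$ for all $t\ge\underline t$.
- (E3) $|Q_{i,t}-\zeta P_i(L_t=0)|\le1$ for all inner $(i,t)$ with $\underline t\le t\le\bar t$.
- (E4) For all $0\le t\le\bar t$ and $vt+2\le r\le R$, the average of $\operatorname{sgn}(x_t)$ over level $r$ is at most $1/R$.

The variable $\zeta$ has standard deviation $R^\delta$, so (E1) has probability $\frac12-o(1)$ by (3). Event (E2) has probability $1-o(1)$ by Hoeffding's inequality. I claim the same for (E3) and (E4).

*Event (E3).* Except with probability $Ce^{-c_1t}$, the walk from $i$ makes more than $v_-t$ moves in $t$ steps, at least one of them ordinary. Consider such a path of levels. If it ends in the core, then $X_t$ is uniform there by (a). If it ends elsewhere, then either it contains a jump, or it has descended to the core and left it. In both cases no agent has conditional probability above $R^3/D^2$.

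So $Q_{i,t}-\zeta P_i(L_t=0)=\tau\sum_j(\omega'_j+\omega''_j)Z_j$, with deterministic coefficients satisfying

$$0\le\omega_j'\le R^3/D^2,\qquad\sum_j\omega_j'\le1,\qquad\sum_j|\omega''_j|\le Ce^{-c_1\underline t}.$$

Its standard deviation is at most $\tau(R^{3/2}/D+Ce^{-c_1\underline t})\le1/R$. By (3), it exceeds one in absolute value with probability at most $e^{1-R}$. The number of pairs $(i,t)$ is polynomial in $R$, so a union bound applies.

*Event (E4).* Let $j$ be an agent in level $r\ge vt+2$. With probability at least $\frac12$, the walk from $j$ makes at most $\lceil vt\rceil\le r-1$ moves in $t$ steps. Independently, by (11), its first $r-1$ moves are all descents with probability at least $c_1R^{-\nu}$. So row $j$ of $W^t$ puts mass at least $c_1R^{-\nu}$ on the $RD$ agents in the lane of $j$. By Cauchy–Schwarz, the standard deviation of $Q_{j,t}$ is at least

$$c_1\tau R^{-\nu}(RD)^{-1/2}\ge R^6 .$$

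Since $|x_{j,t}-Q_{j,t}|\le t+\eta\le R^4$, we have $\operatorname{sgn}(x_{j,t})\le\phi(2+Q_{j,t}/R^4)$. Let $Y$ be the average of these upper bounds over level $r$. Each of them equals $\operatorname{sgn}(Q_{j,t})$ when $|Q_{j,t}|>3R^4$. So symmetry and (3) give $\mathbb EY\le6R^{-2}$.

Moreover $0\le\partial Y/\partial Z_k\le\tau R^{-4}\omega_k$, where $\omega$ is the law of $X_t$ from a uniform start in level $r$. This law is uniform within levels, so $\sum_k\omega_k^2\le1/M$. By (4), $\operatorname{Var}Y\le12R^{-6}$. Hence $\mathbb P(Y>1/R)\le CR^{-4}$, and a union bound over the $O(R^2)$ pairs $(r,t)$ proves the claim.

From now on, fix priors and signals satisfying (E1)–(E4). It suffices to show that $m_t\to-\infty$ when $R$ is large. Define

$$\tilde x_{i,t}=x_{i,t}-Q_{i,t}+\zeta P_i(L_t=0).$$

Then $\tilde x_{t+1}=W\tilde x_t+\xi_{t+1}$ and $\tilde x_0\le\eta\mathbf 1$. Also,

$$\tilde x_{i,t}\le\eta+t+\zeta P_i(L_t=0)\le\eta+t .\tag{13}$$

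I next bound $\tilde x_t$ on the outer levels. Let $\underline t\le t\le\bar t$, and start the walk uniformly in a level $r\ge v_+t$. Each move lowers the level by at most one. So for each $k<t$, Hoeffding's inequality gives $L_k\ge v(t-k)+2$ except with probability $Ce^{-c_1t}$. The walk remains uniform within levels, so (E4) gives $E\operatorname{sgn}(x_{X_k,\,t-1-k})\le1/R+Ce^{-c_1t}$. Iterating the recursion for $\tilde x$ back to date $0$,

$$\text{the average of }\tilde x_t\text{ over level }r\ \le\ \eta+S_t+t\big(1/R+Ce^{-c_1t}\big)=(\Delta+o(1))\,t .\tag{14}$$

**Step 5: the walk over a short block.** Let $(i,t)$ be inner, with $t\le\bar t$. Put $k=\lfloor\epsilon t\rfloor$, $t'=t-k$ and $\ell=v_-t'$. In this step and the next, constants in $O(\cdot)$ do not depend on $\epsilon$. In this step, $o(1)$ refers to $t\to\infty$ with $\epsilon$ fixed, uniformly in $R$ subject to $t\le\bar t$.

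Let $\mathcal O$ be the event that $L_k\ge v_+t'$ and that the first $k$ steps contain a jump with an ordinary move before it and another after it. I claim that

$$P_i(L_k>\ell)\le\nu\epsilon+O(\epsilon^2)+o(1),\tag{15}$$

$$\sum_{j<k}P_i\big((X_j,t-1-j)\text{ is not inner}\big)\le\big(O(\epsilon^2)+o(1)\big)t,\tag{16}$$

$$P_i(L_k>\ell\text{ and not }\mathcal O)\le O(\epsilon^2)+o(1).\tag{17}$$

Call a jump *high* if it lands above $\ell$. By (12), a high jump occurs in the first $k$ steps with probability at most

$$kv\nu/\ell+o(1)=\nu\epsilon+O(\epsilon^2)+o(1).$$

If there is none, then $L_j\le\max\{\ell,v_-t-N_j\}$ for $j\le k$, where $N_j$ is the binomial number of moves in $j$ steps. The probability that $N_j<v_-(j+1)$ decays exponentially in $j$. This proves (15) and (16).

For (17), we may assume that there is a high jump, at a cost of $o(1)$. The event $\mathcal O$ then holds unless this jump lands in $(\ell,v_+t'+k]$, has no ordinary move before it, or has none after it within the block. By (12), the first possibility has probability $O(\epsilon^2)+o(1)$. Each of the other two has probability at most $\sum_{j\ge0}(1-v/2)^j\,O(1/t)=o(1)$. This proves (17).

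**Step 6: the wrong side spreads.** I show by induction on $t$ that

$$\tilde x_{i,t}\le-2\qquad\text{for all inner }(i,t)\text{ with }\underline t\le t\le\bar t .\tag{18}$$

By (E3), this implies $x_{i,t}<0$ for those pairs.

*Initial dates.* For small $\epsilon$, the right side of (15) is at most $\frac12$ once $t$ exceeds a constant $t_2$. Thus one block takes an inner pair $(i,t)$ to an inner pair $(X_k,t')$ with probability at least $\frac12$. After at most $C\log t$ blocks, the remaining time is at most $t_2$. The level is then no larger than the remaining time, so the walk can go down to the core and idle there. This has probability at least $\min\{b,v/2\}^{t_2}$.

Hence $P_i(L_t=0)\ge c_1t^{-C}$ for inner pairs. For $\underline t\le t\le2\underline t$, inequality (13) and (E1) give

$$\tilde x_{i,t}\le\eta+t-c_1R^{\delta/2}t^{-C}\le-2 .$$

*Later dates.* Let $t>2\underline t$, so that $t'\ge\underline t$, and assume (18) at earlier dates. The recursion gives

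$$\tilde x_{i,t}=E_i\,\tilde x_{X_k,\,t'}+(S_t-S_{t'})+\sum_{j<k}\chi_{t-j}\,E_i\operatorname{sgn}(x_{X_j,\,t-1-j}).$$

Split the first expectation according to the path of levels. Paths with $L_k\le\ell$ contribute at most zero, by induction. On $\mathcal O$, fact (a) shows that $X_k$ is uniform on a level at least $v_+t'$, so (14) applies. On the remaining paths, (13) gives the bound $2t$. By (15) and (17), the first term is at most

$$\big(\Delta\nu\epsilon+O(\epsilon^2)+o(1)\big)t .$$

By (E2), the second term is $(\Delta\epsilon+o(1))t$. By induction, (16) and (E2), the third term is at most $(-c\epsilon+O(\epsilon^2)+o(1))t$. Since $c=\Delta(1+\kappa)$,

$$\tilde x_{i,t}\le\big(-\Delta(\kappa-\nu)\epsilon+O(\epsilon^2)+o(1)\big)t .$$

Choose $\epsilon$ small and then $R$ large. The right side is then at most $-\frac12\Delta(\kappa-\nu)\epsilon t\le-2$, which proves (18).

At date $\bar t$ every agent is inner. The last bound and (E3) therefore give $x_{\bar t}\le-c_1R\,\mathbf 1$. While all leanings are negative, their maximum changes by at most $e_t-\chi_t$ at date $t$. By (E2),

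$$\sum_{\bar t<s\le t}(e_s-\chi_s)\le-(c-\Delta)(t-\bar t)+2t^{3/4}.$$

The right side is bounded above by $CR^{3/4}$ and tends to $-\infty$. So all leanings stay negative and $m_t\to-\infty$. By Lemma 1, opinions converge to $y_l$ with probability at least $\frac12-o(1)$. ∎

### Proof of Proposition 3

(i) Take $K$ from Lemma 3 with $\varepsilon=\frac12$. With probability at least $\frac34$, we have $|m_0|\le\|x_0\|_2\le2\tau$. Let $s=\lceil2\tau+K(2\tau+2T)\rceil$, which is bounded. Independently of the priors, the first $s$ signals all equal $0$ with probability bounded away from zero. On both events $m_s=m_0-s\le-KB$, and Lemmas 3 and 1 apply.

(ii) The variable $m_0$ is symmetric, with standard deviation $\sigma=\tau\sqrt H$. Take $s=T\lceil\log_2n^*\rceil$. Then $|m_s-m_0|\le s=o(\sigma)$, and $\mathbb EB\le H\tau+2T=o(\sigma)$. By (3), for each fixed $K$, with probability tending to one, $|m_s|\ge KB$ and $m_s$ has the sign of $m_0$. Lemmas 3 and 1 show that each consensus has probability $\frac12+o(1)$. ∎

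### Proof of Corollaries 1 and 2

If $\tau=(n^*)^\lambda$ with $0<\lambda<\frac12$, then $T^\kappa/\tau\to0$ and $\tau^2HT^{2\kappa}=(n^*)^{2\lambda-1+o(1)}\to0$. Both limits also hold when $T$ is bounded and $1\ll\tau\ll\sqrt{n^*}$. In these cases Proposition 1(i) gives $p\to1$. The other claims are cases of Proposition 3. ∎

### Proof of Proposition 4

Let $e_t$ now denote the vector $(e_{i,t})_i$, and put $\Sigma_t=\sum_{s\le t}W^{t-s}e_s$, so that $\pi^\top\Sigma_t=S_t$. Run (6) from $z_0=x_0$, with the agent-specific $\chi_{i,t+1}$ and with $\rho_t=\Delta(t+1)/4$. Take $t_1=\lceil T\log n^*\rceil$. Then

$$J:=\prod_{t<t_1}(1+1/\rho_t)\le Ct_1^{4/\Delta}=(n^*)^{o(1)}.$$

Call $(i,t)$ *bad* if $\Sigma_{i,t}<\rho_t$ and $|(W^tx_0)_i|\le t+\rho_t$. The variable $\Sigma_{i,t}$ is a sum of $t$ independent terms in $[-1,1]$, each with mean $\Delta$. By Hoeffding's inequality and (3),

$$\mathbb P\big((i,t)\text{ is bad}\big)\le\min\big\{e^{-\Delta^2t/8},\ C(t+1)b^{-t}/\tau\big\}.$$

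Bounding the minimum by a weighted geometric mean, these bounds sum over $t$ to at most $C\tau^{-c_1}$.

Let $U_t=\max\{z_t+\Sigma_t-x_t,0\}$. If $(i,t)$ is not bad, then

$$\phi(z_{i,t}/\rho_t)-\operatorname{sgn}(x_{i,t})\le U_{i,t}/\rho_t .$$

Indeed, when $\Sigma_{i,t}\ge\rho_t$ this follows from (2) applied to $z_{i,t}-U_{i,t}$. When $|(W^tx_0)_i|>t+\rho_t$, the left side is zero. Therefore

$$\|U_{t+1}\|_1\le(1+1/\rho_t)\|U_t\|_1+2\sum_i\pi_i\mathbb 1\{(i,t)\text{ is bad}\}.$$

As $U_0=0$, we obtain $\mathbb E\|U_{t_1}\|_1\le CJ\tau^{-c_1}\to0$.

Given the signals and draws, $\pi^\top z_{t_1}$ is an odd function of $Z$ whose $j$-th partial derivative lies in $[0,J\tau\pi_j]$. By (4), its second moment is at most $12J^2\tau^2H\to0$. Since

$$m_{t_1}\ge S_{t_1}+\pi^\top z_{t_1}-\|U_{t_1}\|_1,$$

inequality (5) holds at $t_1$ with probability tending to one.

Finally, $t_1/T\to\infty$, and Hoeffding's inequality shows that $S_t\ge1+\frac34\Delta t$ for all $t\ge t_1$ with probability tending to one. As $\tau^2H\to0$, Lemmas 2 and 1 complete the proof. ∎
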